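# Running Totals Match Gradient Descent to Leading Order in Oblivious Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays points $x_1,\dots,x_T$ of a convex body in $\mathbb R^d$ against bounded, continuous convex losses $f_1,\dots,f_T$ that are fixed in advance. After round $t$ it sees one number: the running total $f_1(x_t)+\dots+f_t(x_t)$ of the point it has just played. We show that this feedback recovers the standard full-information bounds on expected regret, with their leading constants, up to an additive term of lower order in $T$.

For $1$-Lipschitz losses with values in $[-1,1]$ on the Euclidean unit ball, the regret is at most $\sqrt T+\mathrm{poly}(d,\ln T)\,T^{10/21}$. The leading term does not depend on the dimension, and for $d\ge3$ it cannot be improved even with full information. We likewise recover the mirror descent bound in every norm, and the Hedge bound $\sqrt{dT\ln T/2}$ for $[0,1]$-valued losses with no Lipschitz assumption. An additive cost polynomial in $d$ is unavoidable, and an adaptive adversary can force regret $\Omega(\sqrt{dT})$ when $T\ge d$.

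## 1. Introduction

In online convex optimization, the experts are the points of a convex body $K\subset\mathbb R^d$. The learner picks $x_t\in K$ in round $t$ and pays $f_t(x_t)$, where $f_t$ is convex. Write $F_t=f_1+\dots+f_t$. Over a known horizon $T\ge2$, the expected regret is

$$R_T=\mathbb E\Big[\sum_{t=1}^T f_t(x_t)-\min_{x\in K}F_T(x)\Big].$$

We assume that the losses are continuous and bounded. Except in Section 4, they are *oblivious*, that is, fixed before play begins.

With full information the learner sees the function $f_t$, and gradient descent has regret $\sqrt T$ for $1$-Lipschitz losses on the unit ball. With bandit feedback it sees only $f_t(x_t)$, and a power of $d$ must multiply $\sqrt T$.

We study *running-total feedback*, in which the learner sees only $F_t(x_t)$. This is still one number per round, observed at the point being paid for. Our main result, Theorem 7, is that such a learner can match continuous Hedge on every loss sequence, up to an additive $\mathrm{poly}(d,\ln T)\,\beta^{11/10}T$, where $\beta$ is the learning rate. Theorems 8 and 9 deduce the following bounds.

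| Losses | Leading term | Additive term, up to $\mathrm{poly}(d,\ln T)$ |
|---|---|---|
| Values in $[-1,1]$, $1$-Lipschitz on the unit ball | $\sqrt T$ | $T^{10/21}$ |
| Values in $[0,1]$, $G$-Lipschitz in any norm, with a $1$-strongly convex regularizer of range $\Psi$ | $G\sqrt{2\Psi T}$ | $T^{10/21}$ |
| Values in $[0,1]$, any convex body | $\sqrt{dT\ln T/2}$ | $T^{9/20}$ |

No smoothness is assumed. The polynomial in $d$ is large and we have not optimized it, so the bounds are informative once $T$ exceeds a fixed power of $d$.

### 1.1. Motivation

The question comes from the manuscript *Optimal Regret Bounds for Stochastically Partitioning Experts* (Anonymous, 2024). In its Section 5, an expert arrives together with its cumulative loss. The manuscript then asks whether similar bounds hold for bandits, and what happens if a cumulative loss is computed only when its expert is chosen. We combine these two questions and take the experts to fill a convex body. Such feedback arises when a deployed parameter can be scored on all the data logged so far, but gradients and the scores of other parameters are unavailable.

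The obvious approach is to run a derivative-free optimizer on $F_t$. This loses a power of $d$ for two reasons. Every query must be paid for. Also, an answer that takes $m$ rounds to compute is $m$ rounds out of date, and a delay of $m$ ordinarily multiplies regret by $\sqrt m$. We use three ideas to avoid these losses.

1. We explore along bouncing trajectories whose positions have the Hedge distribution. The queries are then almost free.
2. We schedule the decisive queries symmetrically, so that the sampler stays exactly correct although $F_t$ changes between queries.
3. We replace obsolete samples by clones. The clones are only approximately independent, but the resulting bias is the *square* of their dependence.

### 1.2. Related Work

Gofer et al. (2013) introduced branching experts, and Datta et al. (2025) study the stochastically partitioning model. Neither treats convex losses observed through running totals, and we know of no published analysis of this problem.

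The full-information rate on the ball is due to Zinkevich (2003), and its exact constant to Abernethy et al. (2008). For ordinary bandit convex optimization, Lattimore (2020) proved a bound of order $d^{2.5}\sqrt T$ up to logarithms. Bounded linear losses already force $\Omega(d\sqrt T)$ on some bodies (Dani et al., 2007). Even with two evaluations of $f_t$ per round, the optimal rate on the ball is $\Theta(\sqrt{dT})$ (Duchi et al., 2015; Shamir, 2017). Agarwal et al. (2010) recover full-information rates with $d+1$ evaluations per round.

Our algorithm borrows several tools.

- Keeping an expert until its loss crosses a random threshold is the shrinking dartboard of Geulen et al. (2010).
- Regularized Gibbs measures were used for lazy online convex optimization by Agarwal et al. (2023), and in general norms by Gopi et al. (2023).
- Narayanan and Rakhlin (2017) track changing log-concave measures by a random walk, with unpaid access to the current density.
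- Our moves combine slice sampling (Neal, 2003) with the guided walk of Gustafson (1998).
- Discarding and cloning particles follows Aldous and Vazirani (1994). Choosing coordinates from earlier samples follows Kalai and Vempala (2006).
- The mixing proof adapts Lovász and Vempala (2006).

## 2. Convex Experts with Running Totals

In this section $f_t:K\to[0,1]$. Fix $\beta\in[1/T,1]$ and a known continuous convex function $\varphi$ on $K$. Define

$$V_t=\varphi+\beta F_t,\qquad Z_t=\int_K e^{-V_t},\qquad \pi_t(dx)=e^{-V_t(x)}dx/Z_t .$$

Hedge draws its point in round $t$ from $\pi_{t-1}$. When our learner plays $x$ in round $t$, it obtains the *reading* $V_t(x)$. Note that $0\le V_t-V_{t-1}\le\beta$.

We write $\mathrm{poly}$ for a quantity bounded by $(Cd\ln T)^C$, where $C$ is absolute and may change between occurrences. The notation $\tilde O$ hides such factors. We write $\|\cdot\|_1$ for the total variation norm of a signed measure, and $[M]=\{1,\dots,M\}$. Theorem 7 is trivial unless $1/\beta$ exceeds a sufficiently large $\mathrm{poly}$. We therefore assume in its proof that $1/\beta$, and hence $T$, does.

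**Particles.** A *particle* is a pair $(x,\theta)$. It is *alive at time $t$* if it belongs to $\Omega_t=\{(x,\theta):x\in K,\ V_t(x)\le\theta\}$, and *dead* otherwise. These convex sets shrink with $t$. A particle that the algorithm discards enters a separate state, which counts as dead.

Let $\tilde\pi_t$ have density $e^{-\theta}/Z_t$ on $\Omega_t$. Under this law $x\sim\pi_t$, and $\theta-V_t(x)$ is an independent $\mathrm{Exp}(1)$ variable. For $s\le t$, conditioning $\tilde\pi_s$ on $\Omega_t$ gives $\tilde\pi_t$. Thus

$$\tilde\pi_s(\Omega_t)\ge1-\beta(t-s),\qquad \|\pi_t-\pi_s\|_1\le2\beta(t-s).\tag{1}$$

Let $V_t^*=\min V_t$, attained at $x^*$. Convexity gives $V_t((x+x^*)/2)-V_t^*\le(V_t(x)-V_t^*)/2$. A change of variables then gives $\mathbb E_{\tilde\pi_t}e^{(\theta-V_t^*)/2}\le2^{d+1}$, so

$$\tilde\pi_t(\theta>V_t^*+u)\le2^{d+1}e^{-u/2}.\tag{2}$$

**Parameters.** Set

$$\varepsilon=T^{-10},\quad \tau=\varepsilon^2,\quad H=2\ln(2^{d+1}/\varepsilon),\quad \kappa=800(d+1)^7,$$

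$$k=(d+1)\lceil10\log_2T\rceil,\quad M=\lceil\beta^{-1/5}\rceil,\quad B=\lceil\beta^{-9/10}\rceil .$$

Lemma 3 will supply integers $J,n\le\mathrm{poly}$. Put $m=2kn(3M+1)$. Our assumption on $\beta$ gives $M\ge4$, $m+k+1<B$ and $\beta B\le1/2$.

**Frames.** A *frame* is a pair $(\Delta,\lambda)$, where $\Delta\subset K$ is a nondegenerate simplex and $\lambda\in\mathbb R$. Write $C_t(u)=\{x:V_t(x)\le V_t^*+u\}$. The frame is *good at time $t$* if:

- $V_t^*+H\le\lambda\le V_t^*+4H$;
- $\Delta\subset C_t(4H)$;
- in every direction, the width of $C_t(1)$ is at most $\kappa$ times that of $\Delta$.

We use the following fact. If a simplex has maximum volume among those with vertices in a full-dimensional compact set $S$, then every point of $S$ has barycentric coordinates in $[-1,1]$. Hence each width of $S$ is at most $d+1$ times the corresponding width of the simplex.

### 2.1. The Hedge-R Algorithm

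Algorithm 1 moves one particle and takes exactly $3M+1$ rounds. It measures lengths in affine coordinates in which $\Delta=\mathrm{conv}(0,e_1,\dots,e_d)$. Once a particle is discarded, its remaining rounds are spent at a fixed point of $K$.

> **Algorithm 1: Move$(x,\theta)$**
>
> 1. **Check.** Play $x$ and obtain a reading $r$. If $r>\theta$, discard the particle. Otherwise set $\theta\leftarrow r+\mathrm{Exp}(1)$.
> 2. **Window.** Draw $j$ uniformly from $[J]$, $v$ uniformly from the centered ball of radius $2^{-j}/M$, and $I$ uniformly from $[M]$. Put $z_i=x+(i-I)v$. Toss a fair coin. If it shows heads, or if $z_{1-M}$ or $z_{2M}$ lies outside $K$, the move is *idle*: play $x$ for $3M$ rounds and stop.
> 3. **Bounce.** Start at $i=I$ with a uniform direction $\sigma\in\{\pm1\}$ and no marked indices. Repeat $2M$ times:
>    - If $i+\sigma$ is marked or lies outside $[M]$, play $z_i$ and reverse $\sigma$.
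>    - Otherwise play $z_{i+\sigma}$. If the reading is at most $\theta$, set $i\leftarrow i+\sigma$. If not, mark $i+\sigma$ and reverse $\sigma$.
> 4. **Sweep.** Call $i$ *excluded* if a marked index lies between $I$ and $i$, inclusive. Go through $[M]$ in a uniformly random order, one index $i$ per round. Play $x$ if $i$ is excluded, and $z_i$ otherwise. Let $A$ be the set of non-excluded indices whose sweep reading is at most $\theta$.
> 5. **Jump.** If $I\notin A$, discard the particle. Otherwise set $x\leftarrow z_{I'}$, with $I'$ uniform on $A$.

> **Algorithm 2: Hedge-R**
>
> Initialize: draw $x\sim\pi_0$, let $\Delta$ be a simplex of maximum volume in $C_0(1)$, and set $\lambda=V_0^*+H$.
>
> For each epoch, consisting of rounds $t_0+1,\dots,t_0+B$:
>
> 1. **Clone.** Create $2k$ particles independently: $k$ *darts* and $k$ *scouts*. If $V_{t_0}(x)\le\lambda$, each starts at $(x,V_{t_0}(x)+\mathrm{Exp}(1))$. Otherwise each is *reset* to a vertex of $\Delta$, with $\theta=\infty$. Then replace each position $z$ by $(1-\tau)z+\tau y$, with a fresh $y$ uniform in $\Delta$.
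> 2. **Mix** ($m$ rounds). Give the particles $n$ moves each, one particle after another.
> 3. **Play** ($B-m$ rounds). Play the position of the first undiscarded dart, and discard it when its reading exceeds its $\theta$. If no dart remains, play a fixed point of $K$.
> 4. **Update.** Let $x$ be the last point played. Give each undiscarded scout the last reading of its final position taken during its own moves. Set $\lambda$ to the least of these readings plus $H+1$. Let $\Delta$ be a simplex of maximum volume with vertices among the scouts whose readings are at most $\lambda$. If there is no nondegenerate such simplex, keep the old frame.

The value $V_{t_0}(x)$ is known, because $x$ was played in round $t_0$ or else $t_0=0$. The initial frame is good. For the analysis, we complete the last epoch with zero losses.

### 2.2. Analysis of One Move

The first lemma holds however the losses change during the move. Its exactness is essential: an error of order $\beta$ per move would put a power of $d$ back in front of $\sqrt T$.

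**Lemma 1** *Suppose that a move occupies rounds $s+1,\dots,s'$. If the law of the particle before the move has density $ce^{-\theta}$ on $\Omega_s$, then its law afterwards has density $ce^{-\theta}$ on $\Omega_{s'}$.*

**Proof** The check discards all mass outside $\Omega_{s+1}$. Redrawing $\theta$ preserves the density $ce^{-\theta}$ on that set.

Change variables from $(x,v,I)$ to $(z_1,v,I)$, which has unit Jacobian. Fix $\theta,z_1,v$, the coin, the initial direction and the sweep order. Every value of $I$ in
$$A^+=\{i\in[M]:(z_i,\theta)\in\Omega_{s+1}\}$$
then carries the same weight. Whether the move is idle does not depend on $I$, and an idle move preserves these weights.

Suppose that the move is not idle. Let $t_i$ be the sweep round of index $i$, and set
$$A^\circ=\{i\in[M]:V_{t_i}(z_i)\le\theta\}\subset A^+ .$$
This set does not depend on $I$, and $A\subset A^\circ$. If $I\notin A^\circ$, the particle is discarded.

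If $I,i\in A^\circ$, then $V_r(z_I)\le\theta$ and $V_r(z_i)\le\theta$ in every bounce round $r$. By convexity, no index between $I$ and $i$ is marked. Thus $A=A^\circ$ whenever $I\in A^\circ$. The jump therefore leaves each index of $A^\circ$ with its original weight. Finally, $A^\circ$ contains every index that is alive at time $s'$. ∎

For the rest of the analysis of an epoch, write $V,V^*,\pi,\tilde\pi$ for the objects at time $t_0$. A *frozen move* is Algorithm 1 with every reading replaced by the value of $V$, and with no discarding at the check. It never discards a particle, and it defines a Markov chain on positions.

**Lemma 2** *The frozen chain is lazy and reversible with respect to $\pi$. If a frozen move starts from $x\sim\pi$, its output has law $\tilde\pi$, and*
$$\mathbb E\sum_t f_t(x_t)\le\sum_t\int f_t\,d\pi+\frac2M,$$
*where the sums run over the rounds of the move.*

**Proof** After the check the particle has law $\tilde\pi$. The move is idle with probability at least $1/2$, and then it plays only $x$.

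Condition on $\theta,z_1,v$ and on the move not being idle. Then $I$ is uniform on the interval $A^+=\{i\in[M]:V(z_i)\le\theta\}$. Within $2M$ rounds the bounce reverses at both ends of $A^+$. The non-excluded indices are therefore exactly $A^+$, and $A=A^+$. So $I$ and $I'$ are independent and uniform on $A^+$. This proves reversibility and the claim about the output.

Each bounce step permutes $A^+\times\{\pm1\}$, so the current index remains uniform on $A^+$. The index played equals the updated current index, except in at most two rounds, when it is a neighbor of it. In each sweep round, the index played is also uniform on $A^+$.

Since the uniform law on $A^+$ is the conditional law of $I$, only the two exceptional rounds can cost more in expectation than playing $x$. For $1\le i<M$, convexity gives
$$f_t(z_{i+1})-f_t(z_i)\le\frac{f_t(z_{2M})-f_t(z_i)}{2M-i}\le\frac1M .$$
The reverse difference is bounded in the same way, using $z_{1-M}$. ∎

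### 2.3. Analysis of One Epoch

**Lemma 3** *There are $J,n\le\mathrm{poly}$, depending only on $d$ and $T$, with the following property. Suppose that the frame is good and $V(z)\le V^*+4H$. Start from $(1-\tau)z+\tau y$, with $y$ uniform in $\Delta$. After $n$ frozen moves, the law of the particle is within $O(\varepsilon)$ of $\tilde\pi$ in total variation.*

The proof is a conductance argument, given in Appendix A.1. We next compare the actual particles with frozen ones. Put $\xi=\beta M^2$, which is of order $\beta^{3/5}$.

**Lemma 4** *Suppose that the frame is good. Each particle satisfies the following, with distances measured in total variation.*

*(a) For every starting point $x$ of the epoch, its final law is within $\tilde O(\xi)$ of $\tilde\pi$.*

*(b) If $x\sim\pi$, the law of its sequence of plays is within $\tilde O(\xi)$ of that of $n$ frozen moves started from $\pi$.*

*(c) If $x\sim\pi$ and $t\ge t_0+m$, its final law restricted to $\Omega_t$ is within $O(\varepsilon)$ of $\tilde\pi$ restricted to $\Omega_t$.*

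**Proof** By convexity, the perturbation in the cloning step raises $V$ by at most $4H\tau$. Every reading during mixing lies between $V$ and $V+\beta m$. So the first check fails with probability at most $4H\tau+\beta m$.

Couple the actual and frozen moves by using the same random choices. By memorylessness, they can use the same new $\theta$ whenever the frozen $\theta$ is at least the actual reading. Suppose that $\theta$ avoids $[V(z_i),V(z_i)+\beta m]$ for every $i\in[M]$ with $z_i\in K$. Then the two moves agree, and the actual particle passes its next check.

Given $x$ and the window, the frozen $\theta$ has density at most $1$. The coupling therefore fails during the $n$ moves with probability at most $nM\beta m=\tilde O(\xi)$. The reset rule ensures the hypothesis of Lemma 3, and (a) follows.

Now let $x\sim\pi$. By (2), a reset has probability at most $\varepsilon$. If we omit the reset rule, the particle has law $\tilde\pi$ before the perturbation. Both $\tilde\pi$ and its image under the perturbation are dominated by the density
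$$(1-\tau)^{-d}\,e^{-\theta}\,\mathbf 1\{\theta\ge V(z)-4H\tau\}/Z_{t_0}.$$
This density has total mass $(1-\tau)^{-d}e^{4H\tau}\le1+\varepsilon$. Hence the particle enters its first move with a law within $O(\varepsilon)$ of $\tilde\pi$. The coupling now gives (b). Repeated use of Lemma 1 gives (c), because the sets $\Omega_t$ shrink. ∎

The particles use disjoint, predetermined rounds, and the losses are oblivious. They are therefore independent given $x$ and the frame.

**Lemma 5** *If the frame is good at time $t_0$, then for every $x$ the next frame is good at time $t_0+B$ with probability at least $1-\varepsilon$.*

**Proof** By John's theorem, choose coordinates in which $C_{t_0}(1)$ contains a unit ball and lies in a ball of radius $d$. By convexity, $C_{t_0}(u)$ contains a ball of radius $\min\{u,1\}$. Put $a=(20d(d+1))^{-2}$.

Under $\tilde\pi$, the position given $\theta$ is uniform on $C_{t_0}(\theta-V^*)$, and $\theta-V^*\ge\sqrt a$ with probability at least $1-\sqrt a$. A one-dimensional marginal of the uniform law on a convex body has density at most $d$ divided by the width in that direction. So any slab of thickness $2a$ has $\pi$-measure at most $(d+1)\sqrt a\le1/(10(d+1))$.

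Consequently, with probability at least $0.9$, the simplex spanned by $d+1$ independent samples from $\pi$ has all its altitudes at least $a$. Its inradius is then at least $a/(d+1)$.

Split the scouts into groups of $d+1$. Call a group *successful* if its members are undiscarded, lie in $C_{t_0}(H)$, and span such a simplex. By (2) and Lemma 4(a), each group succeeds with probability at least $1/2$. Some group therefore succeeds with probability at least $1-\varepsilon$.

On that event, $V^*+H+1\le\lambda\le V^*+2H+2$, and every member of the successful group has reading at most $\lambda$. The new simplex lies in $C_{t_0}(2H+2)$. By the fact about maximum volume, its widths are all at least $2a/(d+1)^2$.

Finally, $V\le V_{t_0+B}\le V+1$. This gives the first two conditions for a good frame. It also gives $C_{t_0+B}(1)\subset C_{t_0}(2)$, and the latter set has widths at most $4d$. The ratio of widths is at most $2d(d+1)^2/a\le\kappa$. ∎

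An error of $\xi$ in every round would be too large. The next lemma shows that the darts square it. For $t_0+m\le t\le t_0+B$, let $\nu_t^x$ be the law of the position of the first dart alive at time $t$, given $x$. Its missing mass is the probability that all darts are dead.

**Lemma 6** *If the frame is good, then $\|\nu_t^x-\pi_t\|_1=\tilde O(\xi)$ for every $x$. If, in addition, $x$ has a law $\mu$ with $\|\mu-\pi\|_1=\tilde O(\xi)$, then*
$$\Big\|\int\nu_t^x\,\mu(dx)-\pi_t\Big\|_1=\tilde O(\xi^2).$$

**Proof** Let $Q_j^x(S)$ be the probability that dart $j$ is alive at time $t$ with its position in $S$. Put $p=Z_t/Z_{t_0}\ge1/2$, and write $Q_j^x=p\pi_t+e_j^x$. Lemma 4(a) gives $\sup_x\|e_j^x\|_1=\tilde O(\xi)$. Lemma 4(c) gives $\|\int e_j^x\,\pi(dx)\|_1=O(\varepsilon)$. Therefore

$$\Big\|\int e_j^x\,\mu(dx)\Big\|_1\le O(\varepsilon)+\|\mu-\pi\|_1\sup_x\|e_j^x\|_1=\tilde O(\xi^2).\tag{3}$$

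By conditional independence,
$$\nu_t^x=\sum_{j=1}^k\big(p\pi_t+e_j^x\big)\prod_{i<j}\big(1-p-e_i^x(K)\big).$$

Expand in the errors $e_i^x$. The terms of degree zero sum to $(1-(1-p)^k)\pi_t$, which is within $\varepsilon$ of $\pi_t$. There are at most $k^2$ terms of degree one. Each has norm $\tilde O(\xi)$, and by (3) its integral against $\mu$ has norm $\tilde O(\xi^2)$.

Let $\delta=\sup_{j,x}\|e_j^x\|_1$, so that $k\delta\le1$. The remaining terms have total norm at most $k((1+\delta)^k-1-k\delta)\le k^3\delta^2=\tilde O(\xi^2)$. ∎

### 2.4. Regret Bounds

**Theorem 7** *Let $K\subset\mathbb R^d$ be a convex body, let $\varphi$ be continuous and convex on $K$, and let $\beta\in[1/T,1]$. There is a learner using only running totals such that, for every oblivious sequence of continuous convex losses $f_t:K\to[0,1]$,*
$$\mathbb E\sum_{t=1}^Tf_t(x_t)\le\sum_{t=1}^T\int f_t\,d\pi_{t-1}+(Cd\ln T)^C\beta^{11/10}T .$$
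*The constant $C$ is absolute.*

**Proof** In the nontrivial range of $\beta$, run Hedge-R. By Lemma 5, all frames are good except with probability $T\varepsilon$.

*Step 1: wasted rounds.* Call round $t$ of the playing phase *wasted* if the dart played was already dead at time $t-1$. In any other round, the learner plays the first dart alive at time $t-1$, if there is one. Each dart causes at most one wasted round.

Fix a good frame and any $x$. Dart 1 causes a wasted round only if it is dead at time $t_0+m$. A later dart causes one only if darts 1 and 2 are both dead at time $t_0+B$. By (1), Lemma 4(a) and independence, the expected number of wasted rounds is at most

$$\beta m+\tilde O(\xi)+k\big(\beta B+\tilde O(\xi)\big)^2=\tilde O(\beta^{1/5}).\tag{4}$$

*Step 2: the next starting point.* Suppose that the last round $t_1=t_0+B$ is wasted. It ends a run of at most $k$ consecutive wasted rounds. In the round just before that run, the dart played was alive beforehand and dead afterwards.

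So some dart dies during the last $k+1$ rounds of the epoch. By Lemma 4(a), this has probability at most $k((k+1)\beta+\tilde O(\xi))=\tilde O(\xi)$. The first part of Lemma 6 and (1) now show that the last point played has a law within $\tilde O(\xi)$ of $\pi_{t_1}$, whatever $x$ was.

Given $x$ and the current frame, this point depends only on the darts, while the next frame depends only on the scouts. The estimate therefore still holds after conditioning on the next frame.

To analyze an epoch, condition on its frame and on the history before the preceding epoch. If both epochs have good frames, the starting point has a conditional law $\mu$ with $\|\mu-\pi\|_1=\tilde O(\xi)$. This bound does not grow from one epoch to the next. In the first epoch, $\mu=\pi$.

*Step 3: the cost of an epoch.* Under this conditioning, compare the mixing phase with frozen moves started from $\pi$. Lemma 4(b), Lemma 2 and (1) bound its expected excess loss over Hedge by
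$$m\,\tilde O(\xi)+\frac{4kn}{M}+2\beta m^2=\tilde O(\beta^{1/5}).$$
By (4) and the second part of Lemma 6, the expected excess loss of the playing phase is $\tilde O(\beta^{1/5}+B\xi^2)$.

*Step 4: summation.* There are at most $2T/B$ epochs. The total expected excess loss is at most
$$\tilde O\big(\beta^{1/5}T/B+\xi^2T\big)+O(T^2\varepsilon)=\tilde O(\beta^{11/10}T).\qquad∎$$

The following consequences are proved in Appendix A.2. Both concern running-total feedback and oblivious, continuous convex losses.

**Theorem 8** *Suppose that the losses take values in $[0,1]$ and are $G$-Lipschitz in some norm. Let $\psi$ be continuous and $1$-strongly convex on $K$ in that norm, and put $\Psi=\max\psi-\min\psi$. A learner that knows $G$ and $\psi$ can achieve*
$$R_T\le G\sqrt{2\Psi T}+(Cd\ln T)^CT^{10/21}.$$
*In particular, for $1$-Lipschitz losses with values in $[-1,1]$ on the Euclidean unit ball, it can achieve $R_T\le\sqrt T+(Cd\ln T)^CT^{10/21}$.*

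**Theorem 9** *For losses with values in $[0,1]$ on any convex body, a learner can achieve*
$$R_T\le\sqrt{dT\ln T/2}+(Cd\ln T)^CT^{9/20}.$$

## 3. Lower Bound

In this section and the next, $K$ is the Euclidean unit ball and $f_t(x)=\langle g_t,x\rangle$ with $|g_t|\le1$.

**Theorem 10** *For every learner with running-total feedback, some oblivious sequence gives $R_T\ge\min\{T,d\}/8$. If $d\ge3$, some oblivious sequence gives $R_T\ge\sqrt T$, even under full information.*

**Proof** The second claim uses the construction of Abernethy et al. (2008). Choose the unit vector $g_t$ orthogonal to both $g_1+\dots+g_{t-1}$ and $\mathbb E x_t$. Both are determined by $g_1,\dots,g_{t-1}$, so the sequence is oblivious. The learner's expected loss is zero, and the best point has loss $-\sqrt T$.

For the first claim, put $q=\min\{T,\lceil d/4\rceil\}$. Draw $g$ uniformly from the unit sphere. Use $g_t=g$ for $q$ rounds and zero afterwards. Construct orthonormal vectors $u_1,u_2,\dots$ successively so that $x_t\in\mathrm{span}(u_1,\dots,u_t)$. Tell the learner $\langle g,u_t\rangle$ after round $t$. These numbers determine its feedback.

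Let $P_t$ project onto the orthogonal complement of $u_1,\dots,u_{t-1}$. By rotational invariance,

$$\mathbb E[P_tg\mid\text{past observations},\,x_1,\dots,x_t]=0,\qquad \mathbb E|P_tg|^2=1-\frac{t-1}d\ge\frac34.\tag{5}$$

Thus $\mathbb E\langle g,x_t\rangle\ge-\mathbb E|g-P_tg|\ge-1/2$. The best point has total loss $-q$, so the regret averaged over $g$ is at least $q/2$. ∎

Together, Theorems 8 and 10 show that the minimax regret on the ball is $(1+o(1))\sqrt T$ as $T\to\infty$, uniformly over $3\le d\le T^c$, for an absolute $c>0$.

## 4. Adaptive Adversaries

A leading term independent of the dimension requires an oblivious adversary.

**Theorem 11** *Let $T\ge d$. Against any learner with running-total feedback, an adversary that chooses $g_t$ after seeing $x_1,\dots,x_{t-1}$ can force $R_T\ge\sqrt{dT}/14$.*

**Proof** Use $b=\lfloor T/q\rfloor$ blocks of length $q=\lceil d/4\rceil$, followed by zero losses. In each block, draw a fresh $g$ and restart the construction of $u_t$ and $P_t$. Use the loss vector $P_tg$ in round $t$ of the block.

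Reveal all earlier blocks to the learner. Its feedback within the block is again determined by the numbers $\langle g,u_t\rangle$, so (5) holds. Its expected loss is therefore zero.

The block sums $Y=\sum_tP_tg$ are martingale differences. They satisfy $|Y|\le q$ and $\mathbb E|Y|\ge\mathbb E\langle Y,g\rangle\ge3q/4$. Their sum $S$ thus has $\mathbb E|S|^2\ge b(3q/4)^2$.

Adding a block to a partial sum $X$ raises the fourth moment by at most $8q^2\mathbb E|X|^2+3q^4$. Hence $\mathbb E|S|^4\le4b^2q^4$. By Hölder's inequality,
$$R_T=\mathbb E|S|\ge\frac{(\mathbb E|S|^2)^{3/2}}{(\mathbb E|S|^4)^{1/2}}\ge\frac{27}{128}\,q\sqrt b\ge\frac{\sqrt{dT}}{14}.\qquad∎$$

**Next Steps:**

1. Determine the smallest power of $d$ beyond which the horizon is long enough for regret $O(\sqrt T)$. Theorem 10 shows that the exponent is at least $2$.
2. Decide whether the additive term in Theorem 8 can be reduced to $\mathrm{poly}(d,\ln T)$.
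3. Obtain bounds that hold with high probability. Ours hold in expectation.

## Appendix A. Deferred Proofs

### A.1. Proof of Lemma 3

We use two published results in the following forms.

**Weighted isoperimetry** (Lovász and Vempala, 2006, Theorem 2.1). Let $\nu$ be a probability measure with a log-concave density on a convex body $\Omega$. For points $p,w,w',q$ in this order on a chord with endpoints $p,q$, put
$$d_\Omega(w,w')=\frac{|w-w'|\,|p-q|}{|p-w|\,|w'-q|}.$$
Let $S_1,S_2,S_3$ be a measurable partition of $\Omega$. Let $h\ge0$ satisfy $h(z)\le\frac13\min\{1,d_\Omega(w,w')\}$ whenever $w\in S_1$, $w'\in S_2$ and $z$ lies on their chord. Then $\nu(S_3)\ge c\,\mathbb E_\nu[h]\,\nu(S_1)\nu(S_2)$, for an absolute $c>0$.

**Conductance** (Lovász and Simonovits, 1993, Corollary 1.5). Consider a lazy reversible chain with stationary law $\pi$. Suppose that the stationary flow out of $S$ is at least $\Phi\pi(S)$ whenever $\zeta<\pi(S)\le1/2$. If the initial law is at most $W\pi$, then after $n$ steps the probability of every set is within $W\zeta+W(1-\Phi^2/2)^n$ of its stationary value.

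*Step 1: the initial law.* Normalize $V^*=0$, and use the coordinates of Algorithm 1. The simplex $\Delta$ has volume $1/d!$ and contains a ball of radius $1/(2d)$. Since the frame is good and $V$ is convex, $C_{t_0}(u)$ has diameter at most $2\kappa\max\{u,1\}$. Hence
$$Z_{t_0}=\int_0^\infty e^{-u}\,\mathrm{vol}\,C_{t_0}(u)\,du\le(2\kappa)^d(1+d!).$$

The initial position has density $d!\,\tau^{-d}$ on a subset of $C_{t_0}(4H)$. Its law is therefore at most $W\pi$, where
$$W=d!\,\tau^{-d}e^{4H}(2\kappa)^d(1+d!),\qquad \ln W\le\mathrm{poly}.$$
Put $\zeta=\varepsilon/W$.

*Step 2: truncation.* By (2), choose $U$ with $4H+1\le U\le\mathrm{poly}$ and $\tilde\pi(\theta>U)\le\zeta^2/2$. Let $\Omega=\Omega_{t_0}\cap\{\theta\le U\}$, and let $\nu$ be $\tilde\pi$ conditioned on $\Omega$. The body $\Omega$ has diameter at most $D=3\kappa U$. It contains a ball of radius $1/(2d)$ about some point $w_0$.

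The function $\rho(w)=\min\{1,\mathrm{dist}(w,\partial\Omega)\}$ is concave and $1$-Lipschitz on $\Omega$. For $0<\gamma<1$, it is at least $\gamma/(2d)$ on $(1-\gamma)\Omega+\gamma w_0$. That set has $\nu$-measure at least $(1-\gamma)^{d+1}e^{-\gamma U}$. Thus
$$\nu\big(\rho<\gamma/(2d)\big)\le\gamma(d+1+U).$$
It follows that $\mathbb E_\nu\rho\ge1/\mathrm{poly}$. We can also choose $J\le\mathrm{poly}$ so that $\Omega'=\{w\in\Omega:\rho(w)\ge4\cdot2^{-J}\}$ satisfies $\tilde\pi(\Omega')\ge1-\zeta^2$.

*Step 3: overlap.* For $w=(x,\theta)$, let $P_w$ be the law of the next position in a frozen move, given that the check drew the level $\theta$. Put $\alpha=1/(16J)$. We claim that $P_w$ and $P_{w'}$ have common mass at least $\alpha$ whenever $w\in\Omega'$ and $|w-w'|\le\rho(w)/(64d)$.

Choose $j\in[J]$ with $\rho(w)/8<2^{-j}\le\rho(w)/4$. With probability $1/(2J)$, the move uses this $j$ and the coin shows tails. The extended window $z_{1-M},\dots,z_{2M}$ lies within $2\cdot2^{-j}$ of the starting position. So, from either $w$ or $w'$, the move is not idle and $A=[M]$.

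With conditional probability at least $1/4$, we have $|I'-I|\ge M/4$. Given such $I$ and $I'$, the two next positions are uniform on balls of the same radius $r\ge\rho(w)/32$. Their centers are at most $r/(2d)$ apart, so the balls share at least half their volume. This proves the claim.

*Step 4: conductance.* Let $S\subset K$ satisfy $\zeta<\pi(S)\le1/2$. Define
$$S_1=\{w=(x,\theta)\in\Omega':x\in S,\ P_w(K\setminus S)<\alpha/2\},$$
$$S_2=\{w=(x,\theta)\in\Omega':x\notin S,\ P_w(S)<\alpha/2\},$$
and put $N=\Omega'\setminus(S_1\cup S_2)$. The stationary flows into and out of $S$ are equal, and their sum is at least $\alpha\tilde\pi(N)/2$. It suffices to show that $\tilde\pi(N)\ge\pi(S)/\mathrm{poly}$.

If $\tilde\pi(S_1)\le\pi(S)/2$ or $\tilde\pi(S_2)\le1/4$, then $\tilde\pi(N)\ge\pi(S)/2-\zeta^2$, which is enough.

Otherwise, take $w\in S_1$ and $w'\in S_2$. The laws $P_w$ and $P_{w'}$ have common mass less than $\alpha$. By Step 3, $|w-w'|>\max\{\rho(w),\rho(w')\}/(64d)$. Let $p,w,w',q$ lie in this order on their chord. For $z\in[w,q]$, concavity gives
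$$\rho(z)\le\rho(w)\frac{|z-p|}{|w-p|}\le64d\,\frac{|w-w'|\,|q-p|}{|w-p|}\le64dD\,d_\Omega(w,w').$$
The same bound holds on $[p,w']$ by symmetry.

Weighted isoperimetry therefore applies with $h=\rho/(192dD)$ and $S_3=\Omega\setminus(S_1\cup S_2)$. It gives $\nu(S_3)\ge\pi(S)/\mathrm{poly}$. Since $\zeta^2\le\varepsilon\pi(S)$, we obtain
$$\tilde\pi(N)\ge\nu(S_3)/2-\zeta^2\ge\pi(S)/\mathrm{poly}.$$

The conductance result now applies with $\Phi\ge1/\mathrm{poly}$. After $\mathrm{poly}$ frozen moves, the position has a law within $O(\varepsilon)$ of $\pi$. By Lemma 2, one further move brings the law of the particle within $O(\varepsilon)$ of $\tilde\pi$. ∎

### A.2. Proofs of Theorems 8 and 9

Let $x^\star$ minimize $F_T$. The set $(1-1/T)x^\star+K/T$ has volume $T^{-d}\,\mathrm{vol}K$, and $F_T\le F_T(x^\star)+1$ on it. Therefore

$$\frac1\beta\ln\frac{Z_0}{Z_T}\le F_T(x^\star)+1+\frac{d\ln T+\max\varphi-\min\varphi}{\beta}.\tag{6}$$

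**Theorem 9.** Take $\varphi=0$. Hoeffding's lemma gives
$$\int f_t\,d\pi_{t-1}\le\frac1\beta\ln\frac{Z_{t-1}}{Z_t}+\frac\beta8 .$$
Sum over $t$, and apply (6) and Theorem 7 with $\beta=\sqrt{8d\ln T/T}$. If this value exceeds $1$, the claimed bound is trivial.

**Theorem 8.** We use the following concentration inequality (Bobkov and Ledoux, 2000). Suppose that a probability density on a convex body is proportional to $e^{-V}$, where $V$ is $a$-strongly convex in some norm. Then every $g$ that is $L$-Lipschitz in that norm satisfies $\ln\mathbb E e^{g-\mathbb Eg}\le L^2/(2a)$.

Take $\varphi=\beta\psi/\eta$, with $\eta=\sqrt{2\Psi/(G^2T)}$. Each $V_t$ is $(\beta/\eta)$-strongly convex. Applying the inequality to $g=-\beta f_t$ gives
$$\int f_t\,d\pi_{t-1}\le\frac1\beta\ln\frac{Z_{t-1}}{Z_t}+\frac{\eta G^2}2 .$$
By (6) and Theorem 7,
$$R_T\le\frac\Psi\eta+\frac{\eta G^2T}{2}+1+\frac{d\ln T}{\beta}+\tilde O(\beta^{11/10}T).$$
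The choice $\beta=T^{-10/21}$ proves the general bound.

For the unit ball, apply this bound to the losses $(f_t+1)/2$, whose running totals the learner can compute. Take $G=1/2$ and $\psi(x)=|x|^2/2$, so that $\Psi=1/2$, and double the resulting regret. ∎
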